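# The Domino-Parity Bound Can Be Less Than 9/11 of the Optimal Tour Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford (2000) asked how small the linear programming bound given by the subtour elimination and *domino-parity* inequalities can be, relative to the cost of an optimal travelling salesman tour, when the costs are metric. He reported the ratio 5/6. We construct instances on which the ratio tends to at most 107/131, which is less than 9/11. Our fractional solutions lie in the first split closure of the subtour polytope, so no mod-2 cut, and no Chvátal–Gomory cut of rank 1, removes them. We obtain 197/241 with planar support, and a ratio slightly below 5/6 for points in the Euclidean plane.

In the other direction, we prove that an *integer* vector satisfying the graphical form of the relaxation costs at least 15/19 times as much as an optimal graphical tour. The exact worst-case ratio remains open.

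## 1. Introduction

An instance of the *Symmetric Travelling Salesman Problem* (STSP) is a complete graph $(V,E)$, whose vertices we call *cities*, with a cost $c_e\ge 0$ on each edge. We assume the triangle inequality and write $z(c)$ for the minimum cost of a Hamiltonian cycle, or *tour*. Let $\delta(S)$ be the set of edges with exactly one end in $S$, let $E(A:B)$ be the set of edges between $A$ and $B$, and let $x(F)=\sum_{e\in F}x_e$. The *subtour polytope* $P_0$ is defined by

$$x(\delta(\{i\}))=2\qquad(i\in V),\tag{1}$$

$$x(\delta(S))\ge 2\qquad(\emptyset\ne S\subsetneq V),\tag{2}$$

$$x_e\ge 0\qquad(e\in E).\tag{3}$$

A *domino* is a pair $\{A,B\}$ of disjoint nonempty sets with $A\cup B\ne V$. Take an odd number $p$ of dominoes, and an edge set $F$ such that the symmetric difference of $E(A_1:B_1),\dots,E(A_p:B_p)$ and $F$ is a cut. The associated *domino-parity* (DP) inequality is

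$$\sum_{j=1}^p\Big(x(\delta(A_j\cup B_j))+x(E(A_j:B_j))\Big)+x(F)\ge 3p+1.\tag{4}$$

Letchford (2000) introduced these inequalities and showed that they include the comb inequalities. He also separated them in polynomial time for vectors in $P_0$ whose *support graph*, formed by the edges of positive value, is planar. They have since proved effective in computation (Boyd et al. 2007, Cook et al. 2007). Separating the combs themselves is $\mathcal{NP}$-hard in general (Finet and Drouin-Touchette 2026).

Let $z_{DP}(c)$ be the minimum of $c^Tx$ subject to (1)–(4). In his closing section, Letchford asked for the value of

$$\rho=\inf_c\ z_{DP}(c)/z(c),$$

and reported an example giving 5/6. The same number arises from a result of Goemans (1995). The worst known ratio for $P_0$ is 3/4, and in the graphical setting combs raise the bound by a factor of at most 10/9. The product is 5/6, which makes this a natural candidate for $\rho$. We know of no published example below 5/6, even for the relaxation with combs alone. The known lower bounds are those for $P_0$: the ratio 2/3 of Wolsey (1980) and its slight improvement by Karlin et al. (2022).

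We show that $\rho$ is smaller than 5/6, and that much larger classes of cuts fail on the same instances. Following Cook et al. (1990), define the *split closures* of $P_0$ by

$$P_{k+1}=\bigcap_{a\in\mathbb Z^E,\ b\in\mathbb Z}\operatorname{conv}\{x\in P_k:\ a^Tx\le b\ \text{ or }\ a^Tx\ge b+1\}.$$

Every Chvátal–Gomory cut for $P_0$, and in particular every mod-2 cut, is valid for $P_1$. Given (1), each DP inequality is equivalent to a mod-2 cut (Letchford 2000, §§2 and 4). Hence every vector in $P_1$ satisfies (4). We construct instances and half-integral vectors $x^*$ for which $c^Tx^*/z(c)$ is, in the limit, at most the following.

| Costs | Properties of $x^*$ | Ratio |
|---|---|---|
| metric | in $P_1$ | $107/131\approx0.8168$ |
| distances in a planar network | in $P_1$, planar support | $197/241\approx0.8174$ |
| Euclidean plane | in $P_1$, planar support | $(4\sqrt3+3)/(4\sqrt3+5)\approx0.8323$ |
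| metric | in $P_k$, for any fixed $k\ge1$ | $(3k+6)/(3k+8)$ |

The construction draws on three earlier ideas.

- Frieze and Pegden (2017) joined two densely populated circles through isolated cities, each lying in two triangles of value $\frac12$. Pegden and Sevekari (2020) used that gadget to show that combs of *bounded size* leave some constant gap on random Euclidean instances. We use the same junction, but join many circles along a 3-edge-connected graph.
- Our proof of membership in $P_k$ is the argument with centres of cube faces due to Chvátal et al. (1989). See Cornuéjols and Li (2002) for its use with split cuts.
- Our treatment of densely populated curves is close to that of Zhong (2021).

A related result is that of Cheung (2005), who showed that the ratio 3/4 survives a bounded number of Lovász–Schrijver rounds. Those rounds do not generate all combs.

The vectors $x^*$ are defined in §2 and the costs in §3. The Euclidean case is treated in §4. In §5 we bound from both sides what integer vectors can achieve in the graphical TSP. Open questions are collected in §6.

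## 2. Ring vectors

Let $\Gamma$ be a loopless 2-edge-connected multigraph. To distinguish it from the STSP instance, we call its vertices *nodes* and its edges *links*. It has $N\ge2$ nodes and $M$ links.

**Definition.** A *ring system* on $\Gamma$ consists of:

- for each node $v$, a cycle of cities, called the *ring* of $v$;
- for each link $e$, a city $m_e$, called a *relay*;
- for each node $v$ and incident link $e$, an edge of the ring of $v$, called the *gate* $(v,e)$.

The rings and relays partition $V$, and no two gates share a city.

Suppose that each link $e=uv$ is given numbers $y_{u,e},y_{v,e}\in\{0,\frac12,1\}$ with sum 1. The link is *free* if both numbers equal $\frac12$, and *fixed* otherwise. Define a vector $x(y)$ as follows. Ring edges other than gates have value 1. If the gate $(v,e)$ has ends $i$ and $j$, then

$$x_{ij}=1-y_{v,e},\qquad x_{im_e}=x_{jm_e}=y_{v,e}.$$

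All other edges have value 0. Fixing a link thus inserts its relay into one of the two adjacent rings.

**Definition.** The *ring vector* $x^*$ is the vector $x(y)$ in which all links are free.

If $\Gamma$ is drawn in the plane without crossings, and the gates of each ring follow the cyclic order of the links at its node, then $x^*$ has planar support.

**Lemma 1.** *If every cut of $\Gamma$ contains at least two free links, then $x(y)\in P_0$.*

**Proof.** Conditions (1) and (3) are immediate. For (2), let $\emptyset\neq S\subsetneq V$.

Suppose first that $S$ splits a ring. Then two edges of that ring lie in $\delta(S)$. Such an edge contributes 1 if it is not a gate. If it is the gate $(v,e)$, with ends $i$ and $j$, then exactly one of $im_e$ and $jm_e$ also lies in $\delta(S)$, and the two edges together contribute 1. Hence $x(\delta(S))\ge2$.

Now suppose that no ring is split. If all rings lie on one side of the cut, the other side consists of relays. No two relays are adjacent in the support, so (1) gives $x(\delta(S))\ge 2$. Otherwise $S$ determines a cut of $\Gamma$. For each free link $e$ of this cut, $m_e$ is separated from one of its two rings, which contributes $\frac12+\frac12$. There are at least two such links. ∎

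**Theorem 1.** *If $\Gamma$ is $(k+2)$-edge-connected, then $x^*\in P_k$. In particular, if $\Gamma$ is 3-edge-connected, then $x^*$ satisfies all DP inequalities.*

**Proof.** We prove, for $j=0,\dots,k$, that $x(y)\in P_j$ whenever at most $k-j$ links are fixed. The case $j=0$ follows from Lemma 1.

Assume the claim for some $j<k$, and let $x=x(y)$ have at most $k-j-1$ fixed links. Then $x\in P_j$. Take integral $a$ and $b$. We need only consider the case $b<a^Tx<b+1$. Since $x$ is half-integral, this means that $a^Tx=b+\frac12$.

The two ways of fixing a free link $e$ give vectors $x\pm d_e$, where $d_e$ is half-integral. Both lie in $P_j$ by induction. Fixing all free links gives the integer vector $x+\sum_e d_e$. Since $a^Tx$ is not an integer, some free link $e$ has $a^Td_e\ne0$, and hence $|a^Td_e|\ge\frac12$. So $a$ takes a value at most $b$ on one of $x\pm d_e$ and at least $b+1$ on the other. The vector $x$ is their midpoint. As $a$ and $b$ were arbitrary, $x\in P_{j+1}$. ∎

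## 3. The examples

The simplest example is the following. Replace each node of a 3-edge-connected cubic graph by a triangle with sides of length 2, and give each link length 2. Fill the triangles densely with cities, but put only one city on each link, at its midpoint. The ring vector costs about $9N$.

A tour must go round every triangle, at cost $6N$. It must also connect $N$ triangles and $3N/2$ relays, and we shall see that each connection costs 2. The total is about $11N$. We now make this precise, and then improve the ratio by adjusting the side lengths.

We work in two kinds of metric space: the Euclidean plane, and *networks*. A network is a finite connected graph whose edges are intervals of positive length, with the shortest-path distance.

**Definition.** A *configuration* is a finite family of pairwise disjoint *objects*, each a single point or a closed curve. In a network, the points are vertices, the curves are cycles, and the *corners* of a curve are its vertices. In the plane, the curves are boundaries of equilateral triangles, with the usual corners. The corners divide each curve into *sides*.

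Given a configuration and a small $\varepsilon>0$, we form an STSP instance. Remove a piece of length $\varepsilon$ from both ends of every side, and call what remains a *bar*. On each bar place equally spaced cities, including both ends, with spacing at most $\varepsilon^2$. Each point object is also a city. The costs $c^\varepsilon$ are the distances.

The cities on a curve form a ring. Its edges are the *steps*, which join consecutive cities of a bar, and one *gate* across each corner. For all sufficiently small $\varepsilon$:

> (∗) Two distinct cities at distance less than $\varepsilon$ lie on a common bar, and their distance is the length of the part of the bar between them.

In a network, this holds because a path from a bar needs length $\varepsilon$ to leave its side. In the plane, two points on different sides of a triangle, at distances $r,r'\ge\varepsilon$ from the common corner, have squared distance $r^2+r'^2-rr'\ge rr'\ge\varepsilon^2$.

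**Definition.** A *polygon* is a cyclic sequence of points, each on an object. Its length is the sum of the distances between consecutive points. A configuration is *sparse* if, for every $j$, each polygon whose points lie on exactly $j$ objects has length at least $2(j-1)$.

We use the following observation twice. If a connected hypergraph on $s$ vertices has hyperedges of sizes $j_1,j_2,\dots$, then

$$\sum_i(j_i-1)\ge s-1.\tag{5}$$

Constants hidden in $O(\varepsilon)$ may depend on the configuration.

**Lemma 2.** *If a sparse configuration has $s$ objects and its curves have total length $L$, then*

$$z(c^\varepsilon)\ge L+2(s-1)-O(\varepsilon).$$

**Proof.** Put $Z=L+2(s-1)$. We may assume that an optimal tour costs at most $Z$. Call an edge of this tour a *jump* if it costs at least $\varepsilon$. There are at most $Z/\varepsilon$ jumps. By (∗), every other edge can be replaced by a chain of steps of the same total cost. This gives a connected spanning multigraph with even degrees.

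If a bar has $q\ge1$ unused steps, they divide its cities into $q+1$ groups. By connectivity, each group contains an end of a jump. Hence at most $2Z/\varepsilon$ steps are unused in all. Add two copies of every unused step and two copies of every gate. Steps cost at most $\varepsilon^2$ and gates at most $2\varepsilon$, so the added cost is $O(\varepsilon)$.

The multigraph now contains every ring. Remove one copy of each ring. This removes cost at least $L-O(\varepsilon)$. The remainder has even degrees, and it becomes connected when each object is contracted. Decompose it into cycles, allowing cycles of two parallel edges. These are polygons, and their sets of objects form a connected hypergraph. By sparseness and (5), they cost at least $2(s-1)$ in total. ∎

Next we associate a network with $\Gamma$.

**Definition.** A real weighting $\sigma$ of the links is *admissible* if $\sigma_e<1$ for every link and $\sigma(C)\le1$ for every closed trail $C$. We write $\sigma(\Gamma)$ for the total weight.

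The zero weighting is always admissible. In a cubic graph, the closed trails are just the cycles.

Given an admissible $\sigma$, replace each node $v$ by a cycle with one corner $(v,e)$ for each incident link $e$. If $\Gamma$ is planar, use the cyclic order of a plane drawing. The side between consecutive corners $(v,e)$ and $(v,f)$ has length $(1-\sigma_e)+(1-\sigma_f)$. For each link $e=uv$, add a point $m_e$ and join it to the corners $(u,e)$ and $(v,e)$ by two *legs* of length 1. The objects are the $N$ cycles and the $M$ points. The curves have total length

$$L=4M-4\sigma(\Gamma).\tag{6}$$

**Lemma 3.** *This configuration is sparse.*

**Proof.** Given a polygon, subdivide the curves at its points and replace its edges by shortest paths. We obtain a closed walk of the same length, in a graph all of whose vertices lie on objects. Decompose the walk into doubled edges and simple cycles. By (5), it suffices to show that each piece which meets $j$ objects has length at least $2(j-1)$.

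A piece contained in one curve has $j=1$. A doubled leg has $j=2$ and length 2. Any other piece is a simple cycle that uses legs. It uses both legs at each relay it visits, so it traces a closed trail $C$ of $\Gamma$, and $j\le2|C|$. Its legs have total length $2|C|$. Between consecutive links $e$ and $f$ of $C$, it follows a curve from a corner $(v,e)$ to a different corner $(v,f)$. This takes length at least $(1-\sigma_e)+(1-\sigma_f)$. The piece therefore has length at least

$$4|C|-2\sigma(C)\ge 4|C|-2\ge2(j-1).\qquad∎$$

**Lemma 4.** *For the instance obtained from $\Gamma$ and an admissible $\sigma$, the ring vector satisfies*

$$\limsup_{\varepsilon\to0}\frac{(c^\varepsilon)^Tx^*}{z(c^\varepsilon)}\le\frac{6M-4\sigma(\Gamma)}{6M-4\sigma(\Gamma)+2N-2}.\tag{7}$$

**Proof.** The rings contribute at most $L$ to the cost of $x^*$. Each of the $2M$ gates is joined to its relay by two edges of value $\frac12$ and cost at most $1+\varepsilon$. So $x^*$ costs at most $L+2M+O(\varepsilon)$. By Lemmas 2 and 3, every tour costs at least $L+2(N+M-1)-O(\varepsilon)$. Now substitute (6). ∎

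For large cubic graphs with $\sigma=0$, the right-hand side of (7) tends to 9/11. To go below this, we need $\sigma(\Gamma)$ to grow linearly with $N$.

**Lemma 5.** *For every $t\ge1$, there is a 3-edge-connected cubic graph with $8t+2$ nodes and an admissible weighting of total weight $\frac32+\frac t6$. There is also a planar one with $8t+2$ nodes and total weight $\frac32+\frac t{11}$.*

**Proof.** All our weights will be at most $\frac12$. For $t=1$, give each link of the Petersen graph weight $\frac19$. This is admissible because the graph is not Hamiltonian, and the total is $\frac{15}9=\frac32+\frac16$.

For the planar case, take the prism formed by two 5-cycles and five rungs. Give the rungs weight $\frac3{22}$ and the other links weight $\frac1{11}$. The total is $\frac{35}{22}=\frac32+\frac1{11}$. A cycle uses an even number of rungs. If it uses at most two, its weight is at most $\frac8{11}+\frac6{22}=1$. A cycle with four rungs is not Hamiltonian: otherwise it would contain the four links at the ends of the omitted rung, and these form a 6-cycle with the two neighbouring rungs. Its weight is therefore at most $\frac5{11}+\frac{12}{22}=1$.

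Now take two such weighted graphs $\Gamma_1$ and $\Gamma_2$. Delete a node from each, and join the three loose links of one to the three loose links of the other. This standard operation preserves cubicity and 3-edge-connectivity, and it preserves planarity if the links are paired in cyclic order. Give the link formed from $e_1$ and $e_2$ the weight $\sigma_{e_1}+\sigma_{e_2}-\frac12$, which is at most $\frac12$.

A cycle avoiding the three new links is a cycle of $\Gamma_1$ or $\Gamma_2$. Any other cycle uses exactly two of them. It is then composed of a cycle $C_1$ of $\Gamma_1$ and a cycle $C_2$ of $\Gamma_2$, and has weight $\sigma(C_1)+\sigma(C_2)-1\le1$. The new weighting is thus admissible. Both $N-2$ and $\sigma(\Gamma)-\frac32$ are additive under the operation, so joining $t$ copies proves the lemma. ∎

We can now prove our main result.

**Theorem 2.** *Let $\eta>0$. There are metric STSP instances with half-integral vectors $x^*$ such that, respectively:*

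*(a) $x^*\in P_1$ and $c^Tx^*\le\left(\frac{107}{131}+\eta\right)z(c)$;*

*(b) $x^*\in P_1$, the support of $x^*$ is planar, the costs are distances in a planar network, and $c^Tx^*\le\left(\frac{197}{241}+\eta\right)z(c)$;*

*(c) for any given $k\ge1$, $x^*\in P_k$ and $c^Tx^*\le\left(\frac{3k+6}{3k+8}+\eta\right)z(c)$.*

*In particular, $\rho\le107/131<9/11$.*

**Proof.** In each case we apply Theorem 1 and Lemma 4, choosing first $N$ large and then $\varepsilon$ small.

For (a) and (b), use the graphs of Lemma 5. Here $6M=9N$, and $4\sigma(\Gamma)/N$ tends to $\frac1{12}$ and $\frac1{22}$, respectively. The right-hand side of (7) tends to

$$\frac{9-\frac1{12}}{11-\frac1{12}}=\frac{107}{131}\qquad\text{and}\qquad\frac{9-\frac1{22}}{11-\frac1{22}}=\frac{197}{241}.$$

For (c), take $\sigma=0$ and large $(k+2)$-regular, $(k+2)$-edge-connected graphs, such as Harary graphs of even order. Then $6M=(3k+6)N$. ∎

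On these instances the cuts close essentially none of the gap. Put $r_i=1$ if $i$ is a relay, and otherwise let $r_i$ be half the spacing of the bar containing $i$. Then $c^\varepsilon_{ij}\ge r_i+r_j$ for all $i\neq j$. Hence any vector satisfying just (1) and (3) costs at least $2\sum_i r_i\ge L+2M-O(\varepsilon)$. Up to $O(\varepsilon)$, this is the cost of $x^*$.

## 4. Application to the Euclidean TSP

Planar supports are of practical interest because they are common for Euclidean instances. In the plane a tour has shortcuts that are absent from a network, so the triangles must be somewhat larger.

Tile the plane with equilateral triangles of height 7, called *cells*. For a given cell, let $h_1,h_2,h_3$ be the signed distances to its three side lines, positive inside the cell. Then $h_1+h_2+h_3=7$ everywhere.

The *curve* of the cell is the boundary of the triangle $\{h_1,h_2,h_3\le3\}$. Its corners have coordinates $(1,3,3)$, $(3,1,3)$ and $(3,3,1)$. It has height 2, and hence perimeter $4\sqrt3$. On this curve,

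$$h_i\ge1,\qquad h_i+h_{i'}\ge4\quad(i\ne i').\tag{8}$$

Place a relay at the midpoint of every side of every cell. Each corner is at distance 1 from the nearest relay. The objects are the curves and the relays.

Call an object *near* a given curve, with *label* $i$, if it is the relay on side $i$ of the cell or the curve in the cell across side $i$. Call all other objects *far* from the curve. The cell and its three neighbours make up the triangle $\{h_1,h_2,h_3\le7\}$, and no far object meets the interior of this triangle. Far objects are therefore at distance at least 4 from the curve.

**Lemma 6.** *Every finite family of these objects is sparse.*

**Proof.** By taking shortcuts, we may assume that the polygon has exactly one point on each of $j$ objects. Any two objects are at distance at least 1. Two curves, or two relays, are at distance at least 2. A polygon is at least twice as long as the distance between any two of its points, so the cases $j\le3$ follow.

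For $j\ge4$ we show that the length is at least $2j$. Each polygon point $P$ on a curve receives a credit from each of its two polygon edges:

- $h_i(P)-2$, if the edge goes to the near relay with label $i$;
- $h_i(P)-1$, if it goes to the near curve with label $i$;
- $1$, if it goes to a far object.

Here $h_i$ refers to the cell of $P$. Every edge gives out at most its length minus 2. For a near object this holds because the edge reaches or crosses the line of side $i$. An edge to a far object has length at least 4, and an edge between relays gives nothing. It thus suffices to show that the total credit is nonnegative.

Let $\nu(P)$ be the number of polygon edges from $P$ to near curves. Call $P$ *bad* if both of its edges go to near objects with the same label. If $P$ is not bad, (8) shows that its credit is at least $\nu(P)$.

If $P$ is bad, its neighbours are a relay and a point $Q$ on the curve beyond that relay. Its credit is $2h_i(P)-3\ge-1$. The point $Q$ is not bad, since otherwise its other neighbour would be the same relay and $j$ would be 3. So $Q$ can pass one unit of credit to $P$. Each $Q$ does this at most $\nu(Q)$ times, and afterwards no credit is negative. ∎

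**Theorem 3.** *For every $\eta>0$, there are an STSP instance in the Euclidean plane and a half-integral vector $x^*\in P_1$ with planar support such that*

$$c^Tx^*\le\left(\frac{4\sqrt3+3}{4\sqrt3+5}+\eta\right)z(c).$$

*The fraction is less than 5/6.*

**Proof.** Take a parallelogram made of $2t^2$ cells, with its $2t^2$ curves and $3t^2+2t$ relays, and place cities as in §3. By Lemmas 2 and 6, every tour costs at least $2t^2(4\sqrt3+5)-O(\varepsilon)$.

For each relay on the boundary of the parallelogram, add two cities on that boundary, at distance $\varepsilon$ on either side of the relay. Adding cities cannot reduce the optimal cost. Regard the new cities, in boundary order, as one further ring, with these pairs as its gates.

We now have a ring system on the planar dual $\Gamma$ of the tiled parallelogram. A minimal cut of $\Gamma$ corresponds to a cycle of the tiling, and so has at least three links. By Theorem 1 the ring vector lies in $P_1$, and its support is planar. Each cell contributes at most $4\sqrt3+3+O(\varepsilon)$ to its cost, and the outer ring contributes $O(t)$. Choose $t$ large and then $\varepsilon$ small.

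The last assertion is equivalent to $4\sqrt3<7$. ∎

## 5. Integer vectors in the graphical TSP

In the *Graphical Travelling Salesman Problem* (GTSP), the graph need not be complete. A *graphical tour* is a connected spanning multigraph with even degrees, made of copies of its edges. The equations (1) are dropped, while (2)–(4) remain valid (Letchford 2000, Theorem 4).

The classical examples with ratio 3/4 come from integer solutions of (2) and (3), that is, from 2-edge-connected multigraphs. For such solutions, 3/4 is the exact worst case (Monma et al. 1990). We now show that our network examples are also of this kind, and that adding (4) moves the worst case strictly above 3/4.

**Proposition.** *For every $\eta>0$, there is a GTSP instance whose all-ones vector satisfies (2)–(4) and costs at most $\frac{107}{131}+\eta$ times the optimum.*

**Proof.** Take the network used for Theorem 2(a), with its cities and corners as vertices. It is 2-edge-connected and has total length $L+2M$. Every graphical tour can be shortcut to a tour of the cities, so the estimate in Lemma 4 applies. It remains to check (4).

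The term of a domino in (4) counts the edges between the three parts $A$, $B$ and $V\setminus(A\cup B)$. This number is at least 3, with equality only if each pair of parts is joined by exactly one edge. In a violated inequality, therefore, $F=\emptyset$ and each $E(A_j:B_j)$ is a single edge lying in two different 2-edge cuts.

A leg lies in only one 2-edge cut, because deleting a relay leaves a 2-edge-connected graph. So all $p$ of these edges lie on curves. Their symmetric difference is then a cut consisting of an odd number of curve edges. This is impossible, since a cut meets each curve in an even number of edges. ∎

For a vertex set $T$, a *$T$-join* is an edge set whose odd-degree vertices are exactly those of $T$. A *$T$-cut* is a cut $\delta(S)$ with $|S\cap T|$ odd. We need two classical facts.

- A nonnegative vector with value at least 1 on every $T$-cut dominates a convex combination of $T$-joins (Edmonds and Johnson 1973).
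- A $2\lambda$-edge-connected multigraph has $\lambda$ edge-disjoint spanning trees (Nash-Williams 1961, Tutte 1961). By doubling edges, it follows that a $\lambda$-edge-connected multigraph with nonnegative weights has a spanning tree of at most $2/\lambda$ times the total weight.

The second tour in the next proof combines known devices. These are deleting an edge instead of doubling it (Mömke and Svensson 2016), and using joins that meet each 3-edge cut once (Boyd et al. 2014, Haddadan et al. 2021).

**Theorem 4.** *Let $c\ge0$, and let $x$ be an integer vector satisfying (2)–(4). Then some graphical tour costs at most $\frac{19}{15}c^Tx$.*

**Proof.** Let $G$ be the multigraph with $x_e$ copies of each edge $e$. It is 2-edge-connected. Call two of its edges *equivalent* if they are equal or form a cut. This is an equivalence relation, since the symmetric difference of two cuts is a cut. A class is *long* if it has at least three edges, and *short* otherwise. Let $\ell$ and $s$ be the total costs of the long and short classes, so that $c^Tx=\ell+s$.

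Choose a most expensive edge of each class as its *representative*, and contract all other edges. The resulting multigraph $G'$ has no cut with fewer than three edges. Identify its edges with the classes, and let $T$ be its set of odd-degree vertices. The $T$-cuts of $G'$ are exactly its cuts of odd size.

Let $J$ be a $T$-join of $G'$. The edges of $G'$ outside $J$ form an even subgraph, which extends to an even subgraph of $G$. An even subgraph meets each 2-edge cut evenly, so it is a union of classes. Hence the union of the classes outside $J$ has even degrees in $G$.

Let $G'_J$ be obtained from $G'$ by contracting the edges outside $J$, and let $Y\subseteq J$ be a spanning tree of $G'_J$. Take

- one copy of each edge in a class outside $J$;
- two copies of each edge in a class of $Y$;
- two copies of each edge other than the representative in a class of $J\setminus Y$.

All degrees are even. The result is connected, because it contains all non-representatives and its image in $G'$ is connected. So it is a graphical tour. By the choice of representatives, a short class in $J\setminus Y$ costs no more in the tour than in $G$. The tour therefore exceeds $c^Tx$ by at most

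$$c(\text{long classes in }J)+c(\text{short classes in }Y).\tag{9}$$

We choose $J$ and $Y$ in two ways.

*First tour.* Deleting three edges of one class from $G$ leaves three components, which those edges join in a triangle. Thus each edge $e$ of a long class has a domino with $E(A:B)=\{e\}$ and $|\delta(A\cup B)|=2$ in $G$.

Suppose that a cut of $G'$ consisted of an odd number $p$ of representatives of long classes. It is also a cut of $G$. The corresponding dominoes would give an inequality (4) with $x(F)=0$ and left-hand side $3p$, contrary to the hypothesis.

So every $T$-cut contains a short class. Each component of the spanning subgraph of $G'$ formed by the short classes therefore has an even number of vertices in $T$. Hence some $T$-join $J$ consists of short classes only. Since $G'_J$ is 3-edge-connected, we can choose $Y$ so that (9) is at most $\frac23s$.

*Second tour.* The vector with all entries $\frac13$ has value at least 1 on every cut of $G'$. So there is a random $T$-join $J$ that contains each edge with probability at most $\frac13$. A 3-edge cut is a $T$-cut, so $J$ meets it at least once. It also meets it at most once on average, and therefore always exactly once.

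In particular, $J$ contains no 3-edge cut, and $G'_J$ is 4-edge-connected. Weight the short classes by their costs and the long classes by zero. We can then choose $Y$ with at most half the weight of $J$. The expected value of (9) is at most $\frac13\ell+\frac16s$.

The better of the two bounds is at most

$$\frac15\cdot\frac23s+\frac45\left(\frac13\ell+\frac16s\right)=\frac4{15}(\ell+s).\qquad∎$$

## 6. Discussion

The worst-case ratio of the DP bound is not 5/6. It is below 9/11 even when the solution has planar support, so that Letchford's algorithm applies. Extending that algorithm to all mod-2 cuts, or to all split cuts of rank 1, would not help on these instances.

The graphical version shows why. A tight domino needs three edges that pairwise form cuts, and a link with a single relay supplies only two. The relay thus hides a parity constraint from the DP inequalities, although a tour must still pay to satisfy it.

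We have not determined $\rho$. The following questions remain.

- The conjecture that $P_0$ has worst-case ratio 3/4 would give $3/4\le\rho\le107/131$. Is $\rho>3/4$? For integer vectors in the GTSP, §5 places the worst case between $15/19\approx0.789$ and $107/131\approx0.817$. Does Theorem 4 extend to fractional vectors?
- How large can $\sigma(\Gamma)/N$ be, asymptotically, for admissible weightings of 3-edge-connected cubic graphs? Any value above 1/48 would improve Theorem 2(a).
- Our costs use two very different scales, since a leg is much longer than a step. Can the ratio be less than 5/6 for the shortest-path metric of an unweighted graph in which every vertex is a city?
- What is the worst-case ratio for the generalized DP inequalities of Cook et al. (2010), which allow any number of handles?
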